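\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\round}{\mathrm{round}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\begin{frontmatter}

\title{Asymptotically Optimal Entrywise Emulation of Matrix Multiplication\\ for Wide Exponent Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Emulation methods such as the Ozaki-II scheme obtain a high-precision matrix product from several low-precision products.
Their cost grows with the exponent spread of the input, and on floating-point engines they give up half of the significand to avoid rounding errors.
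We show that both losses can be avoided on floating-point engines, and that the first cannot be avoided by entrywise schemes on integer engines.
Suppose that the inputs have $p$-bit significands and exponent spread $S$, that the engine has precision $t\le p$ and dynamic range $2^E$, and that the bound $|C-AB|\le 2^{-p}|A||B|$ is required.
We prove that the least number of engine products used by a deterministic entrywise scheme is $(2+o(1))\max\{p/t,(p+S)/E\}$.
This holds when the maximum tends to infinity, the inner dimension $k$ exceeds a fixed polynomial in $S$ and in the number of available scaling factors, and $\log(kpE)=o(t)$.
The upper bound comes from a new algorithm that expands each entry in algebraic-integer digits and multiplies their real conjugates with rounding errors.
Given enough dynamic range, it needs about $2p/t$ products regardless of $S$, whereas the Ozaki-II scheme needs about $4(p+S)/t$ in $t$-bit arithmetic.
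We also give non-asymptotic error bounds and lower bounds that apply to FP64 and INT8 engines.
\end{abstract}

\begin{keyword}
matrix multiplication \sep emulation \sep error analysis \sep algebraic integers \sep lower bound
\MSC 65G50 \sep \MSC 68W40 \sep \MSC 68Q17
\end{keyword}

\end{frontmatter}

%====================
\section{Introduction}
%====================

\subsection{Introduction}
Matrix engines of limited precision are now routinely used to emulate matrix multiplication in a higher precision.
The Ozaki-II scheme~\cite{ozaki2} does this with the Chinese Remainder Theorem (CRT), and its number of engine products is linear in the target precision.
The error analysis of Uchino, Ozaki, and Imamura~\cite{uchino} also exposes its weakness.
All entries of a row or column share one exponent, so small entries lose their digits, and a wide exponent distribution must be paid for with more products.
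Native floating-point multiplication has no such cost.
Software that guarantees the native componentwise bound therefore falls back to native arithmetic on the widest inputs~\cite{schwarz,brower}.

This raises the question of how many products are needed for componentwise accuracy by the best possible scheme, and in particular whether the dependence on the exponent spread is inherent.
We answer it asymptotically for \emph{entrywise} schemes.
Such a scheme may scale the input in any way.
It then converts each entry by an arbitrary function that preserves zero, and it recovers each entry of the result by an arbitrary function of the corresponding engine outputs.
The Ozaki-II scheme belongs to this class.

For $p$-bit inputs with exponent spread $S$ and an engine with precision $t$ and dynamic range $2^E$, the answer is
\begin{equation}\label{eq:Q}
(2+o(1))\,Q,\qquad Q:=\max\left\{\frac pt,\ \frac{p+S}{E}\right\}.
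\end{equation}
Here $Q\to\infty$, the inner dimension is polynomially large, and the logarithms of the parameters are small compared with $t$ (Theorem~\ref{thm:main}).
In this regime there are three consequences.
\begin{enumerate}[(i)]
\item On a floating-point engine with $E\ge t+St/p$, the exponent spread costs nothing.
To our knowledge, no earlier emulation scheme exceeds the precision of the engine's accumulator, in the componentwise sense, with a number of products independent of the spread.
\item The rounding errors of the engine cost nothing to leading order.
An ordinary $t$-bit floating-point product is as useful as an exact one.
Even for $S=0$, this halves the number of products that the Ozaki-II scheme needs in $t$-bit arithmetic.
\item On an exact integer engine, where $E=t$, each bit of spread costs as much as a bit of precision.
There the Ozaki-II scheme is asymptotically optimal among entrywise schemes, and no improvement of its scaling can remove the dependence on the spread.
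\end{enumerate}
Section~\ref{sec:discussion} shows how much of this is visible for current formats.

\subsection{Notation}
Logarithms are to base $2$ unless a base is given, $[N]:=\{1,\dots,N\}$, and $\round(x)$ is an integer nearest to $x$.
Absolute values of matrices and inequalities between them are elementwise.
The matrices $A$ and $B$ have sizes $m\times k$ and $k\times n$.

For integers $p\ge2$ and $S\ge0$, the \emph{input format} $\G(p,S)$ consists of $0$ and the real numbers $a$ that have at most $p$ significant bits and satisfy $1\le|a|<2^{S+1}$.
For integers $E\ge t\ge1$, the \emph{engine format} $\F(t,E)$ consists of the integers $x$ that have at most $t$ significant bits and satisfy $|x|<2^E$.
Both normalizations amount to multiplication by a fixed power of two.
For example, the normal FP64 numbers correspond to $\G(53,2045)$, and INT8 is contained in $\F(8,8)$.

A \emph{$(t,E,\eta)$-engine} takes $X\in\F(t,E)^{m\times k}$ and $Y\in\F(t,E)^{k\times n}$ and returns any matrix $Z$ such that
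\begin{equation}\label{eq:engine}
|Z-XY|\le\eta\,|X||Y|.
\end{equation}
One such call is a \emph{product}.
Provided that the accumulator does not overflow, an integer engine has $\eta=0$, and conventional multiplication in $t$-bit floating-point arithmetic has $\eta=k2^{-t}$ for every order of summation~\cite{jeannerod}.
The goal is to compute, for $A$ and $B$ with entries in $\G(p,S)$, a real matrix $C$ such that
\begin{equation}\label{eq:goal}
|C-AB|\le 2^{-p}|A||B|.
\end{equation}
A final rounding of $C$ to $p$ bits adds at most $2^{-p}|C|$ and is not discussed further.

%====================
\section{Related Work}
%====================

\subsection{Slicing- and CRT-Based Methods}\label{subsec:crt}
Splitting each entry into a few floating-point words~\cite{henry} preserves its exponent, but the accuracy is then limited by that of the accumulator.
The Ozaki-I scheme~\cite{ozaki1,ootomo} passes this limit by using slices with shared exponents, whose products are exact.
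Its cost is quadratic in the number of slices.

The Ozaki-II scheme~\cite{ozaki2,uchino} converts the input to integers and uses one exact product for each of several coprime moduli.
To ensure~\eqref{eq:goal} in the worst case, it needs integers of about $p+S$ bits, and so the product of the moduli must have about $2(p+S)$ bits.
On an exact integer engine the moduli have about $t$ bits, which gives about $2(p+S)/t$ products.
In $t$-bit floating-point arithmetic, exactness limits the moduli to about $t/2$ bits, which gives about $4(p+S)/t$ products.

The number of extra bits needed for a particular input is estimated in~\cite{schwarz,brower}.
The binned estimator of Brower, Caday, and Gunnels~\cite{brower} finds the largest exponent in each inner product from a floating-point product of powers of two, a device that goes back to Yuval~\cite{yuval}.
We use it for one of our products.
We also use the idea, from reproducible summation~\cite{demmel}, of aligning digits to a fixed grid and keeping only the leading few positions of a sum.

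\subsection{Algebraic-Integer-Based Methods}
Approximating real or complex data by algebraic integers with small coefficients was proposed for signal processing by Cozzens and Finkelstein~\cite{cozzens} and Games~\cite{games}.
The subsequent arithmetic in those works is exact.
Kostal-Vazquez, Dimitrov, and Butler~\cite{kostal} apply this quantization to matrix multiplication over quadratic fields, using three INT8 products.
Cheon and Lee~\cite{cheon} use cyclotomic rings and their units for fixed-point multiplication of encrypted data.
Harvey~\cite{harvey} computes the high half of an integer product by approximate real arithmetic in a suitable polynomial quotient ring, followed by rounding, and saves a quarter of the cost of a full product.

Our algorithm uses algebraic integers as the digits of a floating-point expansion.
It evaluates each conjugate of this expansion at a smaller radix, which is a form of Kronecker substitution.
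The result is that the significand and the exponent shrink by the same factor.

\subsection{Lower Bounds}
Multiplying polynomials modulo $z^d$ requires $2d-1$ multiplications in the algebraic model~\cite[Theorem~17.14]{bcs}.
The classical proofs divide the products into two groups and annihilate each group by a choice of one operand.
Mazumder, Calotoiu, and Hoefler~\cite{mazumder} prove lower bounds for the family of modular emulation schemes with a fixed integer width, together with counting bounds for more general decoders.
These results do not concern the exponent spread.
We adapt the two-group argument to approximate results and arbitrary conversions.
For this we use an entropy inequality of the kind introduced for priority encoding transmission~\cite{pet}.

%====================
\section{Emulation Using Algebraic Digits}
%====================

The CRT maps an integer to $N$ residues by ring homomorphisms.
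We instead map an algebraic integer of degree $N$ to its $N$ real conjugates.
These maps are also ring homomorphisms, and their joint image is a lattice, so small errors can be removed by rounding.

The following count explains the gain.
Algebraic integers with conjugates below $2^w$ approximate a real number to about $Nw$ bits.
They can therefore serve as digits in a radix $\beta\approx2^{Nw}$.
The conjugates of a product of two digits have only $2w$ bits, so the engine can keep the digit positions apart in a radix $G\approx2^{2w}$.
Replacing $\beta$ by $G$ divides both the precision and the exponents by about $N/2$.

Algorithm~\ref{alg:main} gives the outline.
Its constants and subroutines are defined in the rest of this section.

\begin{algorithm}\label{alg:main}
The following algorithm computes $C\approx AB$ using $N+1$ products.
\begin{algorithmic}[1]
\Function{$C:=\mathit{Emulate}$}{$A,B$}
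\State $\mathcal A:=\mathit{Digits}(A)$, $\mathcal B:=\mathit{Digits}(B)$
\Comment{Algorithm~\ref{alg:digits}, applied to each entry}
\State $[T,\chi_0,\dots,\chi_{d-1}]:=\mathit{Lead}(\mathcal A,\mathcal B,d)$
\Comment{Algorithm~\ref{alg:lead}}
\State $c_{ij}:=\delta^{-2}\sum_{s=0}^{d-1}(\chi_s)_{ij}\,\beta^{T_{ij}-s}\ \forall i,j$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Determination of Constants}\label{subsec:constants}
Let $N\ge2$, let $q$ be the least prime with $q\equiv1\pmod{2N}$, and put $f:=(q-1)/N$ and $\zeta:=\exp(2\pi\sqrt{-1}/q)$.
Let $H_1,\dots,H_N$ be the cosets of the subgroup of order $f$ in $(\mathbb Z/q\mathbb Z)^\times$.
Since $f$ is even, this subgroup contains $-1$, and the Gaussian periods
\[
\omega_i:=\sum_{c\in H_i}\zeta^c,\qquad i\in[N],
\]
are real.
They form a $\mathbb Z$-basis of the ring of integers $\OO$ of the subfield $K\subset\mathbb Q(\zeta)$ of degree $N$.
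The automorphisms $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_N$ of $K$ permute the periods.
We write $\sigma(\xi):=(\sigma_1(\xi),\dots,\sigma_N(\xi))$ and $\|\xi\|:=\max_\ell|\sigma_\ell(\xi)|$.

Let $\gamma$ be the largest of the Hermite constants in dimensions $1,\dots,N$.
It satisfies $\gamma\le N$ in general and $\gamma\le2$ for $N\le8$~\cite{conway}.
We set
\[
\kappa:=\tfrac12\,\gamma\,q^{1-1/N}.
\]
The remaining parameters are integers $d\ge3$, $w\ge1$, and $L$ such that
\begin{equation}\label{eq:L}
2\le L\le N(w-\log\kappa)-1.
\end{equation}
From these we define
\begin{equation}\label{eq:const}
R:=2^w,\quad \beta:=2^L,\quad \delta:=\frac{R}{2\beta},\quad g:=2w+\lceil\log(8kd)\rceil,\quad G:=2^g.
\end{equation}
Then $\delta R^{N-1}\ge\kappa^N$ and $G\ge8kdR^2$.

We need two maps into $\OO$.
For the first, we precompute a Korkine--Zolotarev basis of the lattice
\[
\mathcal L:=\{(\xi/\delta,\ \sigma_2(\xi)/R,\dots,\sigma_N(\xi)/R):\xi\in\OO\}.
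\]
For $x\in\mathbb R$, let $\Near(x)\in\OO$ correspond to the point of $\mathcal L$ that the nearest-plane algorithm~\cite{babai} returns for the target $(x/\delta,0,\dots,0)$.
For the second, we put $\omega_i^*:=(\omega_i-f)/q$ and define, for $v\in\mathbb R^N$,
\[
\Round(v):=\sum_{i=1}^N\round\Bigl(\sum_{\ell=1}^N\sigma_\ell(\omega_i^*)v_\ell\Bigr)\,\omega_i .
\]

\subsection{Determination of Digits}
A \emph{$D$-digit string} is either empty or a tuple $(e;\xi_0,\dots,\xi_{D-1})$, with an integer exponent $e\ge0$ and digits $\xi_r\in\OO$ satisfying $\|\xi_r\|\le R$.
It represents the Laurent polynomial $\sum_r\xi_rz^{e-r}$, and the empty string represents $0$.
Each entry of $A$ and $B$ receives its own exponent.

\begin{algorithm}\label{alg:digits}
The following algorithm converts $a\in\G(p,S)\setminus\{0\}$ to a $d$-digit string.
The number $0$ is converted to the empty string.
\begin{algorithmic}[1]
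\Function{$(e;\xi_0,\dots,\xi_{d-1}):=\mathit{Digits}$}{$a$}
\State $e:=\lfloor\log_\beta|a|\rfloor$, $x_0:=\delta a\beta^{-e}$
\Comment{$0\le e\le\lfloor S/L\rfloor$}
\State $\xi_r:=\Near(x_r)$, $x_{r+1}:=\beta(x_r-\xi_r)$ for $r=0,\dots,d-1$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Matrix Multiplication via Conjugates}\label{subsec:lead}
Let $\mathcal A$ and $\mathcal B$ be matrices of $D$-digit strings, where $1\le D\le d$, with exponents $e_{ih}$ and $e'_{hj}$.
We call $h$ \emph{active} for $(i,j)$ if neither $\mathcal A_{ih}$ nor $\mathcal B_{hj}$ is empty.
Let $T_{ij}$ be the maximum of $e_{ih}+e'_{hj}$ over the active $h$.
Define $(\chi_s)_{ij}\in\OO$ by
\begin{equation}\label{eq:chi}
\sum_{h=1}^k\mathcal A_{ih}(z)\,\mathcal B_{hj}(z)=\sum_{s\ge0}(\chi_s)_{ij}\,z^{T_{ij}-s}.
\end{equation}
If no $h$ is active, we set $T_{ij}$ and all $(\chi_s)_{ij}$ to zero.

\begin{algorithm}\label{alg:lead}
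The following algorithm computes $T$ and $\chi_0,\dots,\chi_{D-1}$ using $N+1$ products.
We write $(e;\xi_0,\dots,\xi_{D-1})$ for $\mathcal A_{ih}$.
Empty strings give zero entries, and all results for $(i,j)$ are zero if $z^{(0)}_{ij}=0$.
\begin{algorithmic}[1]
\Function{$[T,\chi_0,\dots,\chi_{D-1}]:=\mathit{Lead}$}{$\mathcal A,\mathcal B,D$}
\State $x^{(0)}_{ih}:=G^e\ \forall i,h$
\State $x^{(\ell)}_{ih}:=G^e\cdot\round\bigl(\tfrac{G^D}{2R}\sum_{r=0}^{D-1}\sigma_\ell(\xi_r)G^{-r}\bigr)\ \forall i,h$ and $\ell\in[N]$
\State Form $Y^{(0)},\dots,Y^{(N)}$ from $\mathcal B$ in the same way
\State Compute $Z^{(\ell)}\approx X^{(\ell)}Y^{(\ell)}$ on the engine for $\ell=0,\dots,N$
\For{all $(i,j)$ with $z^{(0)}_{ij}\ne0$}
\State $T_{ij}:=\lfloor\log_G(2z^{(0)}_{ij})\rfloor$
\State $v_\ell:=4R^2G^{-2D-T_{ij}}z^{(\ell)}_{ij}$ for $\ell\in[N]$
\State $(\chi_s)_{ij}:=\Round(v)$, $v:=G\cdot\bigl(v-\sigma((\chi_s)_{ij})\bigr)$ for $s=0,\dots,D-1$
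\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

Apart from the products and the precomputation, Algorithm~\ref{alg:main} performs $O(dN^2(mk+kn+mn))$ scalar operations.
We take these operations to be exact.
For rational engine outputs, all quantities involved lie in $K$.

\subsection{A Variant for Short Significands}
Algorithm~\ref{alg:main} stores $d$ digits in one significand.
If only one digit fits, the digits can be separated by their position modulo $d$.

\begin{algorithm}\label{alg:short}
The following algorithm computes $C\approx AB$ using $d^2(N+1)$ products.
The indices $\rho$ and $\rho'$ run over $\{0,\dots,d-1\}$.
\begin{algorithmic}[1]
\Function{$C:=\mathit{EmulateShort}$}{$A,B$}
\State $\mathcal A:=\mathit{Digits}(A)$, $\mathcal B:=\mathit{Digits}(B)$
\State Form $\mathcal A_\rho$ and $\mathcal B_\rho$ by replacing each $(e;\xi_0,\dots,\xi_{d-1})$ with the unique $(u;\xi_r)$ such that $e-r+d-1=du+\rho$
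\State $[T^{\rho\rho'},\chi^{\rho\rho'}]:=\mathit{Lead}(\mathcal A_\rho,\mathcal B_{\rho'},1)\ \forall\rho,\rho'$
\State $c_{ij}:=\delta^{-2}\sum_{\rho,\rho'}\chi^{\rho\rho'}_{ij}\,\beta^{dT^{\rho\rho'}_{ij}+\rho+\rho'-2(d-1)}\ \forall i,j$
\EndFunction
\end{algorithmic}
\end{algorithm}

%====================
\section{Theoretical Results}
%====================

We first define the class of schemes over which we optimize.

\begin{dfn}\label{def:scheme}
Fix $k,p,S,t,E$.
An \emph{entrywise scheme} with $N$ products and $M$ labels consists of
\begin{enumerate}[(i)]
\item a rule that assigns to every input $(A,B)$ row labels $\mu_i$, column labels $\nu_j$, and inner labels $\lambda_h$, all in $[M]$;
\item maps $\varphi_\ell,\psi_\ell:\G(p,S)\times[M]^2\to\F(t,E)$ for $\ell\in[N]$, which vanish when their first argument is $0$;
\item a map $\Psi:\mathbb R^N\times[M]^2\to\mathbb R$.
\end{enumerate}
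The scheme passes the matrices with entries $\varphi_\ell(a_{ih},\mu_i,\lambda_h)$ and $\psi_\ell(b_{hj},\nu_j,\lambda_h)$ to the engine, receives $Z^{(\ell)}$, and returns $c_{ij}:=\Psi(z^{(1)}_{ij},\dots,z^{(N)}_{ij},\mu_i,\nu_j)$.
It is \emph{$\eta$-accurate} if~\eqref{eq:goal} holds for all $m$ and $n$, all inputs, and every $(t,E,\eta)$-engine.
\end{dfn}

The labels model diagonal scaling.
They may depend on all of $A$ and $B$, and their computation is free.
The Ozaki-II scheme in its accurate mode~\cite{uchino} is of this form, with its 16-bit scaling exponents as row and column labels.
Algorithms~\ref{alg:main} and~\ref{alg:short} are entrywise schemes with $M=1$.

The main result is the following theorem, where $Q$ is defined in~\eqref{eq:Q}.

\begin{thm}[Optimal number of products]\label{thm:main}
Consider a sequence of parameters $(k,p,S,t,E,M,\eta)$ such that
\[
p\ge t,\qquad 0\le\eta\le2k2^{-t},\qquad k\ge4M^5(S+2)^2,\qquad \log(kpE)=o(t),\qquad Q\to\infty.
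\]
Then the least number of products of an $\eta$-accurate entrywise scheme with $M$ labels is $(2+o(1))Q$.
\end{thm}

It follows from the next three theorems, which hold for fixed parameters.

\begin{thm}[Error bound]\label{thm:err}
Let $A$ and $B$ have entries in $\G(p,S)$, and let the parameters be as in Section~\ref{subsec:constants}.
Suppose that $C$ is computed on a $(t,E,\eta)$-engine in one of the following ways:
\begin{enumerate}[(a)]
\item by Algorithm~\ref{alg:main}, where $dg\le t$, $\eta\le2^{-dg}$, and $g(d+\lfloor S/L\rfloor)\le E$;
\item by Algorithm~\ref{alg:short}, where $g\le t$, $\eta\le2^{-g}$, and $g(1+\lceil S/(dL)\rceil)\le E$.
\end{enumerate}
Then
\begin{equation}\label{eq:err}
|C-AB|\le8k(d+1)\,2^{-(d-2)L}\,|A||B|.
\end{equation}
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
There are absolute constants $c,\varepsilon_0>0$ with the following property.
Suppose that $p\ge t$, $\eta\le2k2^{-t}$, and $\varepsilon:=(\log(2kpQ)/t)^{1/2}\le\varepsilon_0$.
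Then Algorithm~\ref{alg:main}, with suitable parameters, satisfies~\eqref{eq:goal} using at most $(2+c\varepsilon)Q+2$ products.
If $E\ge t+St/p$, then $Q=p/t$, and this bound does not depend on $S$.
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
Consider an $\eta$-accurate entrywise scheme with $N$ products and $M$ labels, for any $\eta\ge0$.
\begin{enumerate}[(a)]
\item Let $r\ge1$ be an integer with $\Delta:=\lfloor(p-6)/(r+1)\rfloor\ge2$.
If $k\ge4M^5(S+2)^2$, then $N+r\sqrt N\ge2Q_r$, where
\[
Q_r:=\max\left\{\frac{r(\Delta-1)}{t+1+\log E},\ \frac{r(\Delta-1)+S-\lceil S/\Delta\rceil}{E+1+\log(S+1)}\right\}.
\]
\item If $k\ge S\ge1$ and the scheme always gives the same label to all inner indices, then
\[
N(E+1+\log S)+\log M\ge S-\lceil S/p\rceil .
\]
\end{enumerate}
\end{thm}

When a bound relative to the largest entry of each row and column suffices, as in the Ozaki schemes, one digit per entry is enough.
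The next theorem is stated for matrices that have already been scaled.

\begin{thm}[Shared exponents]\label{thm:fixed}
Let $N\ge2$, and let $R\ge2\kappa$ be a real number with $kR^2(\eta+2^{1-t})\le2/5$.
Let $A$ and $B$ have entries in $[-1,1]$.
Then $N$ products on a $(t,E,\eta)$-engine suffice to compute $(A+\Delta_A)(B+\Delta_B)$ exactly, where all entries of $\Delta_A$ and $\Delta_B$ have magnitude at most $2(\kappa/R)^N$.
\end{thm}

The proofs rest on six lemmas.
The first four concern the algorithms, and the last two concern the lower bounds.

\begin{lem}[Accuracy of a digit]\label{lem:near}
Let $\delta,R>0$ satisfy $\delta R^{N-1}\ge\kappa^N$.
For every $x\in\mathbb R$, the element $\xi:=\Near(x)$ satisfies $|x-\xi|\le\delta$ and $|\sigma_\ell(\xi)|\le R$ for $2\le\ell\le N$.
\end{lem}

\begin{lem}[Validity of rounding]\label{lem:round}
If $\xi\in\OO$ and $|v_\ell-\sigma_\ell(\xi)|\le2/5$ for all $\ell\in[N]$, then $\Round(v)=\xi$.
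\end{lem}

\begin{lem}[Truncation error]\label{lem:trunc}
Continue the recurrence of Algorithm~\ref{alg:digits} for all $r\ge0$, and let $\xi_{ih,r}$ and $\xi'_{hj,r}$ be the digits of $a_{ih}$ and $b_{hj}$.
Every digit $\xi$ satisfies $\|\xi\|\le R$, and
\begin{equation}\label{eq:series}
(AB)_{ij}=\sum_{h\ \mathrm{active}}\ \sum_{r,r'\ge0}\delta^{-2}\,\xi_{ih,r}\,\xi'_{hj,r'}\,\beta^{e_{ih}+e'_{hj}-r-r'} .
\end{equation}
Call the exponent of $\beta$ in a term its \emph{level}.
The absolute values of the terms of level at most $T_{ij}-d$ sum to at most $8k(d+1)\beta^{2-d}(|A||B|)_{ij}$.
\end{lem}

\begin{lem}[Exactness of the leading coefficients]\label{lem:lead}
Let $\mathcal A$ and $\mathcal B$ consist of $D$-digit strings with exponents at most $e_{\max}$, where $1\le D\le d$.
If $Dg\le t$, $\eta\le2^{-Dg}$, and $g(D+e_{\max})\le E$, then all engine inputs in Algorithm~\ref{alg:lead} lie in $\F(t,E)$.
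Moreover, the algorithm returns the exact $T$ and $\chi_0,\dots,\chi_{D-1}$ of~\eqref{eq:chi}.
\end{lem}

\begin{lem}[Complementary collisions]\label{lem:collision}
Let $\Omega=\Omega_1\times\dots\times\Omega_r$ be a product of finite sets, each with at least two elements, such that $|\Omega_1|\ge|\Omega_2|=\dots=|\Omega_r|$.
Let $\Phi,\Phi':\Omega\to\Sigma^N$, where $|\Sigma|\le2^b$, and suppose that
\[
(N+r\sqrt N)\,b<2\log|\Omega|.
\]
Then there are $I\subseteq[N]$, $j\in[r]$, and $x,x',y,y'\in\Omega$ with the following properties:
\begin{enumerate}[(i)]
\item $\Phi(x)$ and $\Phi(x')$ agree on $I$, while $x$ and $x'$ differ in one of their first $j$ components;
\item $\Phi'(y)$ and $\Phi'(y')$ agree on $[N]\setminus I$, while $y$ and $y'$ differ in one of their first $r+1-j$ components.
\end{enumerate}
\end{lem}

\begin{lem}[Indistinguishable inner products]\label{lem:confuse}
Let $\varphi,\psi:\G(p,S)\to\F(t,E)^N$ vanish at $0$.
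With the notation of Theorem~\ref{thm:lower}(a), suppose that $N+r\sqrt N<2Q_r$.
Then there are nonnegative vectors $a^\pm,b^\pm\in\G(p,S)^{k_0}$, where $k_0:=(S+2)^2$, such that
\[
\sum_h\varphi_\ell(a^+_h)\psi_\ell(b^+_h)=\sum_h\varphi_\ell(a^-_h)\psi_\ell(b^-_h)\qquad\text{for all }\ell\in[N],
\]
while the inner products $c^\pm:=(a^\pm)^Tb^\pm$ satisfy $|c^+-c^-|>2^{-p}(c^++c^-)$.
\end{lem}

%====================
\section{Proofs}
%====================

\subsection{Properties}
We use three known results and two elementary calculations.

\begin{lem}[\cite{lls,babai}]\label{lem:lattice}
Let $\mathcal L\subset\mathbb R^N$ be a lattice of full rank whose dual has no nonzero vector shorter than $\varrho$.
Then the Gram--Schmidt vectors of a Korkine--Zolotarev basis of $\mathcal L$ have length at most $\gamma/\varrho$.
With this basis, the nearest-plane algorithm finds a lattice point within Euclidean distance $\sqrt N\gamma/(2\varrho)$ of any target, using $O(N^2)$ operations.
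\end{lem}

Indeed, each Gram--Schmidt vector of such a basis is a shortest vector of a projection of $\mathcal L$.
The dual of that projection is contained in the dual of $\mathcal L$, and the minimal lengths of a lattice and its dual have product at most $\gamma$.
The nearest-plane algorithm leaves at most half of each Gram--Schmidt vector.

\begin{lem}[\cite{linnik}]\label{lem:linnik}
The least prime $q\equiv1\pmod{2N}$ satisfies $\log q=O(\log N)$ for $N\ge2$.
\end{lem}

\begin{lem}[{\cite[Chapter~3]{blm}}]\label{lem:variance}
Suppose that a function of $N$ independent random variables changes by at most $b$ when one variable is changed.
Then its variance is at most $Nb^2/4$, and hence its mean is within $b\sqrt N/2$ of every median.
\end{lem}

\begin{lem}\label{lem:periods}
Let $\Tr:=\sum_\ell\sigma_\ell$.
Then $\Tr(\omega_i^*\omega_j)$ is $1$ if $i=j$ and $0$ otherwise, and $\Tr((\omega_i^*)^2)=(1+f)/q$.
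Every nonzero integer combination $\alpha$ of the $\omega_i^*$ satisfies $\prod_\ell|\sigma_\ell(\alpha)|\ge q^{1-N}$.
\end{lem}

\begin{proof}
The trace of $\zeta^c$ from $\mathbb Q(\zeta)$ to $\mathbb Q$ is $q-1$ if $q\mid c$ and $-1$ otherwise.
On $K$ this trace equals $f\cdot\Tr$.
Since $-H_i=H_i$, the number of pairs in $H_i\times H_j$ with sum zero is $f$ if $i=j$ and $0$ otherwise.
Therefore
\[
\Tr(\omega_i)=-1,\qquad \Tr(\omega_i^2)=q-f,\qquad \Tr(\omega_i\omega_j)=-f\quad(i\ne j).
\]
This gives the first claim, and also $\Tr((\omega_i^*)^2)=(q-f+2f+Nf^2)/q^2=(1+f)/q$.

Each $\omega_i-f$ lies in the ideal $(1-\zeta)\mathbb Z[\zeta]$.
Thus $\prod_\ell\sigma_\ell(q\alpha)$ is a nonzero rational integer in this ideal, and so it is a multiple of $q$.
\end{proof}

For $\Delta\ge2$, let $\mathcal E_\Delta:=\{e\in[S]:e\not\equiv1\pmod\Delta\}$.
This set has $S-\lceil S/\Delta\rceil$ elements.

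\begin{lem}\label{lem:separate}
Let $U\ne U'$ be subsets of $\mathcal E_\Delta$, and let $\alpha,\alpha'\in[0,2)$.
Then $s:=\alpha+\sum_{e\in U\setminus U'}2^e$ and $s':=\alpha'+\sum_{e\in U'\setminus U}2^e$ satisfy $|s-s'|>2^{-\Delta}(s+s')$.
\end{lem}

\begin{proof}
Let $e_1$ be the largest element of the symmetric difference of $U$ and $U'$, and assume that $e_1\in U$.
Let $e_0$ be the largest integer below $e_1$ that is congruent to $1$ modulo $\Delta$.
Then $e_0\ge\max(1,e_1-\Delta+1)$.
Neither $1$ nor $e_0$ lies in $\mathcal E_\Delta$, so
\[
s\ge2^{e_1},\qquad s'<2+\sum_{e=1}^{e_1-1}2^e-2^{e_0}=2^{e_1}-2^{e_0},\qquad s+s'<4+\sum_{e=2}^{e_1}2^e=2^{e_1+1}.
\]
Hence $(s-s')/(s+s')>2^{e_0-e_1-1}\ge2^{-\Delta}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:near}}
\begin{proof}
By Lemma~\ref{lem:periods}, the dual of $\mathcal L$ consists of the vectors $(\delta\alpha,R\sigma_2(\alpha),\dots,R\sigma_N(\alpha))$, where $\alpha$ is an integer combination of the $\omega_i^*$.
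For $\alpha\ne0$, the inequality of arithmetic and geometric means shows that such a vector has length at least
\[
\sqrt N\,\bigl(\delta R^{N-1}q^{1-N}\bigr)^{1/N}\ge\sqrt N\,\kappa\,q^{1/N-1}=\sqrt N\gamma/2.
\]
By Lemma~\ref{lem:lattice}, the computed lattice point is within distance $1$ of $(x/\delta,0,\dots,0)$.
In particular, each coordinate is within $1$ of its target.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
By Lemma~\ref{lem:periods}, the coefficient of $\omega_i$ in $\xi$ is the integer $\sum_\ell\sigma_\ell(\omega_i^*)\sigma_\ell(\xi)$.
By the Cauchy--Schwarz inequality and $q>2N$, replacing $\sigma(\xi)$ with $v$ changes this sum by at most
\[
\frac25\sum_\ell|\sigma_\ell(\omega_i^*)|\le\frac25\sqrt{\frac{N(1+f)}q}=\frac25\sqrt{1+\frac{N-1}q}<\frac25\sqrt{\frac32}<\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trunc}}
\begin{proof}
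We have $|x_0|<\delta\beta=R/2$.
If $|x_r|\le R/2$, then Lemma~\ref{lem:near} gives $|\xi_r|\le R/2+\delta\le R$, and hence $\|\xi_r\|\le R$.
It also gives $|x_{r+1}|\le\beta\delta=R/2$.
By induction these bounds hold for all $r$, and so $a=\delta^{-1}\sum_{r\ge0}\xi_r\beta^{e-r}$.
Multiplying these absolutely convergent series gives~\eqref{eq:series}.

Assume that some $h$ is active, and write $T:=T_{ij}$.
For $u\ge0$, a term of level $T-d-u$ has $r+r'\le d+u$, and $r+r'$ is determined by $h$ and $u$.
Thus each $h$ contributes at most $d+u+1\le(d+1)(u+1)$ terms of this level.
Since $\delta^{-2}R^2=4\beta^2$ and $\beta\ge4$, the sum to be bounded is at most
\[
4\beta^2k(d+1)\beta^{T-d}\sum_{u\ge0}(u+1)\beta^{-u}\le8k(d+1)\beta^{2-d}\beta^T.
\]
An index $h$ that attains $T$ has $|a_{ih}b_{hj}|\ge\beta^T$.
Hence $\beta^T\le(|A||B|)_{ij}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lead}}
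\begin{proof}
Note that $G\ge8kdR^2\ge96$.
For a nonempty string and $\ell\in[N]$, put
\[
y:=\sum_{r=0}^{D-1}\sigma_\ell(\xi_r)G^{-r},\qquad \tilde y:=2RG^{-D}\,\round\bigl(G^Dy/(2R)\bigr).
\]
Then $|y|\le RG/(G-1)$ and $|\tilde y-y|\le RG^{-D}$, so $|y|,|\tilde y|\le1.1R$.
The rounded integer therefore has magnitude less than $G^D\le2^t$.
After multiplication by $G^e$, its magnitude is less than $G^{D+e_{\max}}\le2^E$.
Thus it lies in $\F(t,E)$, as does $G^e$.

Fix $(i,j)$, and omit these indices from $T$ and $\chi_s$.
If no $h$ is active, then $z^{(0)}_{ij}=0$ by~\eqref{eq:engine}.
Otherwise the exact value of the zeroth product lies in $[G^T,kG^T]$.
As its terms are nonnegative and $\eta\le1/2$, we have $G^T\le2z^{(0)}_{ij}\le3kG^T<G^{T+1}$.
Hence $T$ is computed correctly.

Let $y_h,\tilde y_h$ belong to $\mathcal A_{ih}$, and let $y'_h,\tilde y'_h$ belong to $\mathcal B_{hj}$.
Since $\sigma_\ell$ is a ring homomorphism, applying it to the coefficients of~\eqref{eq:chi} and setting $z=G$ gives
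\begin{equation}\label{eq:ideal}
\sum_{h\ \mathrm{active}}G^{e_{ih}+e'_{hj}-T}y_hy'_h=\sum_{s\ge0}\sigma_\ell(\chi_s)G^{-s}.
\end{equation}
The initial value of $v_\ell$ is the left-hand side with $\tilde y_h\tilde y'_h$ in place of $y_hy'_h$, plus the error of the engine.
All the powers of $G$ on the left are at most $1$.
So $v_\ell$ differs from~\eqref{eq:ideal} by a quantity $\epsilon_\ell$ with
\[
|\epsilon_\ell|\le kR^2\bigl(2.2\,G^{-D}+1.21\,\eta\bigr)\le4kR^2G^{-D}\le G^{1-D}/6 .
\]
Each $\chi_s$ is a sum of at most $kd$ products of two digits, so $\|\chi_s\|\le kdR^2\le G/8$.

Suppose that $\chi_0,\dots,\chi_{s-1}$ have been computed correctly, where $0\le s\le D-1$.
Then the current vector $v$ satisfies
\[
|v_\ell-\sigma_\ell(\chi_s)|=\Bigl|\sum_{u\ge1}\sigma_\ell(\chi_{s+u})G^{-u}+G^s\epsilon_\ell\Bigr|\le\frac{G}{8(G-1)}+\frac16<\frac25 .
\]
By Lemma~\ref{lem:round}, $\chi_s$ is also computed correctly.
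\end{proof}

\subsection{Proof of Lemma~\ref{lem:collision}}
\begin{proof}
Write $\Phi_I$ for the coordinates of $\Phi$ in $I$, and $x_{\le j}$ for the first $j$ components of $x$.
Suppose that the conclusion fails.
Then, for all $I$ and $j$,
\begin{equation}\label{eq:either}
\Phi_I(x)\text{ determines }x_{\le j}\qquad\text{or}\qquad\Phi'_{[N]\setminus I}(y)\text{ determines }y_{\le r+1-j}.
\end{equation}

Let $I_\theta$ contain each element of $[N]$ independently with probability $\theta$.
The probability that $\Phi_{I_\theta}$ determines $x_{\le j}$ is continuous and nondecreasing in $\theta$.
It is $0$ at $\theta=0$.
It is $1$ at $\theta=1$, by~\eqref{eq:either} with $I=[N]$.
Let $\theta_j\in(0,1)$ be the least $\theta$ at which it is at least $1/2$, and define $\theta'_j$ from $\Phi'$ in the same way.
Both sequences are nondecreasing in $j$.
If $\theta<\theta_j$, the second alternative of~\eqref{eq:either} holds for $I_\theta$ with probability greater than $1/2$, and so $\theta'_{r+1-j}\le1-\theta$.
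Consequently,
\begin{equation}\label{eq:thresholds}
\theta_j+\theta'_{r+1-j}\le1\quad(j\in[r]),\qquad\text{and in particular}\quad\theta_1+\theta'_1\le1 .
\end{equation}

Let $x$ be uniform on $\Omega$, and let $\mathrm H$ denote entropy in bits.
For $0\le j\le r$, put $F_j(I):=\mathrm H(\Phi_I(x)\mid x_{\le j})$ and $\bar F_j(\theta):=\mathbb E\,F_j(I_\theta)$.
The derivative of $\bar F_j$ is
\[
\sum_{\ell=1}^N\mathbb E\bigl[F_j(I_\theta\cup\{\ell\})-F_j(I_\theta\setminus\{\ell\})\bigr].
\]
The expression in brackets is the entropy of $\Phi_\ell(x)$ given $x_{\le j}$ and the coordinates in $I_\theta\setminus\{\ell\}$.
Conditioning does not increase entropy, so the derivative is nonincreasing in $\theta$.
Since $\bar F_j(0)=0$, the ratio $\bar F_j(\theta)/\theta$ is nonincreasing as well.
It lies between $0$ and $Nb$.

The difference $F_{j-1}(I)-F_j(I)$ is the mutual information between $\Phi_I(x)$ and $x_j$, given $x_{\le j-1}$.
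It is nonnegative, and adding one element to $I$ increases it by an amount in $[0,b]$.
It equals $\log|\Omega_j|$ whenever $\Phi_I$ determines $x_{\le j}$.
For $I=I_{\theta_j}$ this happens with probability at least $1/2$, so $\log|\Omega_j|$ is a median.
Lemma~\ref{lem:variance} gives
\[
\bar F_{j-1}(\theta_j)-\bar F_j(\theta_j)\ge W_j:=\max\bigl(0,\ \log|\Omega_j|-b\sqrt N/2\bigr).
\]
For $j<r$, it follows that
\[
\frac{\bar F_{j-1}(\theta_j)}{\theta_j}\ge\frac{W_j}{\theta_j}+\frac{\bar F_j(\theta_j)}{\theta_j}\ge\frac{W_j}{\theta_j}+\frac{\bar F_j(\theta_{j+1})}{\theta_{j+1}},
\]
and for $j=r$ the left-hand side is at least $W_r/\theta_r$.
Chaining these inequalities gives $Nb\ge\sum_jW_j/\theta_j$.
In the same way, $Nb\ge\sum_jW_j/\theta'_j$.

We have $W_1\ge W_2=\dots=W_r$, and $1/\theta+1/\theta'\ge4$ whenever $\theta+\theta'\le1$.
Adding the two bounds and using~\eqref{eq:thresholds}, we obtain
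\[
2Nb\ge(W_1-W_r)\Bigl(\frac1{\theta_1}+\frac1{\theta'_1}\Bigr)+W_r\sum_{j=1}^r\Bigl(\frac1{\theta_j}+\frac1{\theta'_{r+1-j}}\Bigr)\ge4\sum_{j=1}^rW_j\ge4\log|\Omega|-2rb\sqrt N .
\]
This contradicts the hypothesis.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:confuse}}
\begin{proof}
If the first term attains the maximum in $Q_r$, put $\mathcal E:=\emptyset$ and $b:=t+1+\log E$.
Otherwise put $\mathcal E:=\mathcal E_\Delta$ and $b:=E+1+\log(S+1)$.
Let $\Omega$ consist of the tuples $x=((U,u_1),u_2,\dots,u_r)$ with $U\subseteq\mathcal E$ and integers $0\le u_j<2^{\Delta-1}$.
Then $\log|\Omega|=|\mathcal E|+r(\Delta-1)=bQ_r$.

The number $\langle x\rangle:=1+\sum_ju_j2^{-j\Delta}$ lies in $[1,2)$ and has at most $r\Delta+1\le p$ significant bits.
Define
\[
\Phi(x):=\varphi(\langle x\rangle)+\sum_{e\in U}\varphi(2^e),\qquad
\Phi'(x):=\psi(\langle x\rangle)+\sum_{e\in U}\psi(2^e).
\]
In the first case, the coordinates lie in $\F(t,E)$, which has at most $2^{t+1}E$ elements.
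In the second case, they are integers of magnitude less than $(S+1)2^E$.
In both cases they lie in a set of size at most $2^b$.
Lemma~\ref{lem:collision} therefore provides $I$, $j$, and $x,x',y,y'$.

Let $U$ and $U'$ be the sets in $x$ and $x'$.
Put
\[
P:=\{\langle x\rangle\}\cup\{2^e:e\in U\setminus U'\},\qquad P':=\{\langle x'\rangle\}\cup\{2^e:e\in U'\setminus U\},
\]
and let $s$ and $s'$ be the sums of their elements.
Cancelling the terms from $U\cap U'$ in $\Phi(x)$ and $\Phi(x')$ gives
\begin{equation}\label{eq:kill}
\sum_{a\in P}\varphi_\ell(a)=\sum_{a\in P'}\varphi_\ell(a)\qquad(\ell\in I).
\end{equation}
We claim that
\begin{equation}\label{eq:ratio}
|s-s'|>2^{-j\Delta-3}(s+s').
\end{equation}
If $U\ne U'$, this follows from Lemma~\ref{lem:separate}.
If $U=U'$, let $j_0\le j$ be the first index at which $x$ and $x'$ differ.
Then $s+s'<4$ and
\[
|s-s'|\ge2^{-j_0\Delta}-\sum_{i>j_0}(2^{\Delta-1}-1)2^{-i\Delta}>2^{-j_0\Delta-1},
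\]
which proves the claim.

Construct sets $V,V'$ with sums $v,v'$ from $y,y'$ in the same way.
They satisfy~\eqref{eq:kill} for $\psi_\ell$ and $\ell\notin I$, and they satisfy~\eqref{eq:ratio} with $r+1-j$ in place of $j$.
Let the pairs $(a^+_h,b^+_h)$ run through $P\times V$ and then through $P'\times V'$.
Let the pairs $(a^-_h,b^-_h)$ run through $P\times V'$ and then through $P'\times V$.
Since $|P|+|P'|$ and $|V|+|V'|$ are at most $S+2$, both lists can be padded with zeros to length $k_0$.

For each $\ell$, the two sums in the statement differ by
\[
\Bigl(\sum_{P}\varphi_\ell-\sum_{P'}\varphi_\ell\Bigr)\Bigl(\sum_{V}\psi_\ell-\sum_{V'}\psi_\ell\Bigr).
\]
The first factor vanishes for $\ell\in I$, and the second vanishes for $\ell\notin I$.
Finally, $c^+-c^-=(s-s')(v-v')$ and $c^++c^-=(s+s')(v+v')$.
Hence $|c^+-c^-|/(c^++c^-)>2^{-(r+1)\Delta-6}\ge2^{-p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:err}}
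\begin{proof}
By Lemma~\ref{lem:trunc}, Algorithm~\ref{alg:digits} produces valid strings.
By the same lemma, it suffices to show that $c_{ij}$ is the sum of a subset of the terms of~\eqref{eq:series} that contains every term of level greater than $T_{ij}-d$.
Every such term has $r+r'\le d-1$, so it involves only computed digits.

In case~(a), Lemma~\ref{lem:lead} applies with $D=d$ and $e_{\max}=\lfloor S/L\rfloor$.
Thus $c_{ij}$ is exactly the sum of the terms of level greater than $T_{ij}-d$.

In case~(b), the new exponents satisfy $0\le u\le\lceil e/d\rceil\le\lceil S/(dL)\rceil$, so Lemma~\ref{lem:lead} applies with $D=1$.
Each term with $r,r'\le d-1$ belongs to exactly one class $(\rho,\rho')$, and its level is $d(u+u')+\rho+\rho'-2(d-1)$.
The algorithm sums exactly the terms of the highest level in each class.
That level is at most $T_{ij}$, and every other level in the class is lower by at least $d$.
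Hence all omitted terms have level at most $T_{ij}-d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We choose $c$ first and then $\varepsilon_0\le1/c$.
The implied constants below do not depend on $c$.
Put $\Lambda:=\log(2kpQ)=\varepsilon^2t$ and
\[
N:=\lceil(2+c\varepsilon)Q\rceil,\qquad w:=\lceil\varepsilon t\rceil,\qquad L:=\lfloor N(w-\log\kappa)\rfloor-1,\qquad d:=\lceil p/L\rceil+3 .
\]
Since $Q\ge1$, we have $2\le N\le4Q$, $1\le\Lambda\le\varepsilon w$, and $w\le2\varepsilon t$.
Lemma~\ref{lem:linnik} gives $\log\kappa=O(\Lambda)$, and so $L=Nw(1-O(\varepsilon))$.
For small $\varepsilon_0$ we have $L\ge w\ge2$, so~\eqref{eq:L} holds and $d\le p+3$.
It follows that $\log(8k(d+1))=O(\Lambda)=O(\varepsilon w)$, which is at most $L$ for small $\varepsilon_0$.
Since $(d-2)L\ge p+L$, the bound~\eqref{eq:err} implies~\eqref{eq:goal}.

It remains to check the hypotheses of Theorem~\ref{thm:err}(a).
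We have $g=2w(1+O(\varepsilon))=O(\varepsilon t)$ and
\[
\frac gL\le\frac{2+O(\varepsilon)}N\le\frac{1-c\varepsilon/4+O(\varepsilon)}Q .
\]
Using $d\le p/L+4$, $p/Q\le t$, $(p+S)/Q\le E$, and $t\le E$, we obtain
\[
dg+\log(2k)\le\bigl(1-c\varepsilon/4+O(\varepsilon)\bigr)t,\qquad
g(d+S/L)\le\bigl(1-c\varepsilon/4+O(\varepsilon)\bigr)E .
\]
For a sufficiently large absolute constant $c$, the right-hand sides are at most $t$ and $E$.
The first inequality gives both $dg\le t$ and $\eta\le2k2^{-t}\le2^{-dg}$.
The number of products is $N+1\le(2+c\varepsilon)Q+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let the rows of $A$ be all the vectors in $\G(p,S)^k$, and let $B:=A^T$.
This fixes all labels.
We use the exact engine, which satisfies~\eqref{eq:engine} for every $\eta\ge0$.
Suppose that two inner products of nonnegative vectors have the same row label, the same column label, and the same engine outputs.
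They then receive the same result, so~\eqref{eq:goal} forces their exact values $c^+$ and $c^-$ to satisfy
\begin{equation}\label{eq:close}
|c^+-c^-|\le2^{-p}(c^++c^-).
\end{equation}

(a) Suppose that $N+r\sqrt N<2Q_r$.
Some $4M^4k_0$ inner indices share a label $\lambda$.
Divide them into blocks of length $k_0$, indexed by $(u,\mu,\nu,\epsilon)\in[2M^2]\times[M]^2\times\{+,-\}$.
For each $(\mu,\nu)$, let $a^\pm_{\mu\nu}$ and $b^\pm_{\mu\nu}$ be the vectors given by Lemma~\ref{lem:confuse} for the maps $\varphi(\cdot,\mu,\lambda)$ and $\psi(\cdot,\nu,\lambda)$.

For $u\in[2M^2]$, let $a_u$ be the row of $A$ that equals $a^\epsilon_{\mu\nu}$ on block $(u,\mu,\nu,\epsilon)$ for all $\mu,\nu,\epsilon$ and is zero elsewhere.
Some $2M$ of these rows share a label $\mu_0$.
Denote their distinct indices by $u(\nu,\epsilon)$, where $(\nu,\epsilon)\in[M]\times\{+,-\}$.
Consider the column of $B$ that equals $b^\epsilon_{\mu_0\nu}$ on block $(u(\nu,\epsilon),\mu_0,\nu,\epsilon)$ for all $\nu,\epsilon$ and is zero elsewhere.
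Let $\nu_0$ be its label.

For each sign $\epsilon$, the supports of this column and of the row $a_{u(\nu_0,\epsilon)}$ meet only in the block $(u(\nu_0,\epsilon),\mu_0,\nu_0,\epsilon)$.
There the row equals $a^\epsilon_{\mu_0\nu_0}$ and the column equals $b^\epsilon_{\mu_0\nu_0}$.
Zeros are converted to zeros, so Lemma~\ref{lem:confuse} shows that these two inner products have the same engine outputs and violate~\eqref{eq:close}.

(b) Let $\lambda$ be the common inner label.
For $U\subseteq\mathcal E_p$, let $a_U$ be the row with $2^e$ in position $e$ for $e\in U$ and zeros elsewhere.
Associate with $U$ the label $\mu$ of $a_U$ and the vector $\sum_{e\in U}\varphi(2^e,\mu,\lambda)$.
These data take at most $M(2^{E+1}S)^N$ values.
If the claimed inequality fails, two sets $U\ne U'$ have the same data.

Take the column with ones on the symmetric difference of $U$ and $U'$ and zeros elsewhere, and let $\nu$ be its label.
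The $\ell$-th engine outputs for this column and the rows $a_U$ and $a_{U'}$ are
\[
\psi_\ell(1,\nu,\lambda)\sum_{e\in U\setminus U'}\varphi_\ell(2^e,\mu,\lambda)\qquad\text{and}\qquad\psi_\ell(1,\nu,\lambda)\sum_{e\in U'\setminus U}\varphi_\ell(2^e,\mu,\lambda),
\]
which are equal.
By Lemma~\ref{lem:separate} with $\Delta=p$ and $\alpha=\alpha'=0$, the exact inner products violate~\eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Define $\Near$ using the given $R$ and $\delta:=\kappa^N/R^{N-1}\le R/2$.
Replace each entry $a$ of $A$ and $B$ with $\xi:=\Near(Ra/2)$, and call the resulting matrices $\Xi$ and $\Xi'$.
Lemma~\ref{lem:near} gives $\|\xi\|\le R$ and $|2\xi/R-a|\le2(\kappa/R)^N$.

For the $\ell$-th product, use the entries $\round(2^{t-1}\sigma_\ell(\xi)/R)\in\F(t,E)$.
After multiplication by $R2^{1-t}$, such an entry has magnitude at most $R$ and is within $R2^{-t}$ of $\sigma_\ell(\xi)$.
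The correspondingly scaled output is therefore within $kR^2(\eta+2^{1-t})\le2/5$ of $\sigma_\ell(\Xi\Xi')$ in every entry.
By Lemma~\ref{lem:round}, we recover $\Xi\Xi'$ exactly, and we return $4R^{-2}\Xi\Xi'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $Q\le p+S\le p+k$, we have $\log(2kpQ)=o(t)$.
Theorem~\ref{thm:upper} then gives the upper bound.

For the lower bound, fix $r\ge1$.
The hypotheses imply that $t\to\infty$ and $p\to\infty$, so $\Delta\to\infty$ and $r(\Delta-1)=(r/(r+1)-o(1))p$.
Also, $\log E=o(t)$ and $\log(S+1)\le\log k=o(E)$.
Hence $Q_r\ge(r/(r+1)-o(1))Q$.
By Theorem~\ref{thm:lower}(a), the least number $N$ of products satisfies $N+r\sqrt N\ge2Q_r\to\infty$.
Thus $r\sqrt N=o(N)$ and $\liminf N/Q\ge2r/(r+1)$.
Since $r$ is arbitrary, $\liminf N/Q\ge2$.
\end{proof}

%====================
\section{Discussion}\label{sec:discussion}
%====================
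Table~\ref{tab:counts} compares the optimum of Theorem~\ref{thm:main} with the worst-case counts of Section~\ref{subsec:crt}.
The optimum is the same for all $0\le\eta\le2k2^{-t}$.
In this regime, therefore, a wide accumulator does not help an entrywise scheme to leading order, whereas an exponent field can help by an unbounded factor.

\begin{table}[htbp]
\centering
\caption{Leading term of the number of products needed for~\eqref{eq:goal}, under the hypotheses of Theorem~\ref{thm:main}.}
\label{tab:counts}
\begin{tabular}{lcc}
\hline
Engine & Ozaki-II scheme & Optimum (Algorithm~\ref{alg:main})\\
\hline
Exact, $t$-bit integer inputs & $2(p+S)/t$ & $2(p+S)/t$\\
$t$-bit floating-point arithmetic, $E\le t+St/p$ & $4(p+S)/t$ & $2(p+S)/E$\\
$t$-bit floating-point arithmetic, $E\ge t+St/p$ & $4(p+S)/t$ & $2p/t$\\
\hline
\end{tabular}
\end{table}

For current formats, the terms $\log k$ and $\log\kappa$ are not negligible.
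The following figures are evaluations of the proved bounds; we have not implemented the algorithms.

First, consider FP64 multiplication with $k=256$, which is a $(53,500,2^{-45})$-engine.
In Theorem~\ref{thm:fixed} we may take $N=8$, $q=17$, $\kappa<12$, and $R=233000$.
Eight products then give perturbations below $2^{-112}$.
With the same engine, the moduli of the Ozaki-II scheme have about $23.5$ bits, and eight products give about $90$ bits in the worst case.

Second, consider componentwise accuracy on this engine.
The hypotheses of Theorem~\ref{thm:err}(a) cannot be met, but those of part~(b) can.
With $N=5$, $q=11$, $w=15$, $L=60$, and $d=4$, we have $g=43$.
Algorithm~\ref{alg:short} then gives $|C-AB|\le2^{-106}|A||B|$ using $96$ products, for every $S\le2400$.
This covers the whole FP64 exponent range, for which the Ozaki-II scheme needs more than $180$ products in the worst case.

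Third, consider the setting of~\cite{uchino}, with FP64 inputs, an INT8 engine, and 16-bit row and column scaling exponents.
We apply Theorem~\ref{thm:lower}(b) with $p=53$, $S=2045$, $E=8$, and $M=2^{16}$.
For $2045\le k\le2^{17}$, every entrywise scheme with such scaling needs at least $100$ products to guarantee~\eqref{eq:goal}.
Taking $p=36$ shows that $99$ are needed even for the classical bound $k2^{-53}|A||B|$.
This is about twice the $49$ moduli available in~\cite{uchino}.

The lower bounds concern deterministic schemes in the worst case over all $m$ and $n$, and the proofs use very large $m$ and $n$.
They do not cover methods that combine different entries before calling the engine, such as Strassen-type recursion or rotations.
Nor do they cover methods that evaluate part of the product in native arithmetic.
The upper bounds count engine products, and the conversions require extended precision, so any gain in running time will depend on the matrix sizes.

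%====================
\section{Conclusion}
%====================
We determined the asymptotic number of low-precision products that a deterministic entrywise scheme needs for componentwise accurate matrix multiplication.
Under the hypotheses of Theorem~\ref{thm:main}, it is twice the larger of the precision ratio $p/t$ and the range ratio $(p+S)/E$.
Within this class, the sensitivity of the Ozaki-II scheme to the exponent distribution is unavoidable on integer engines.
On floating-point engines with enough range, algebraic digits remove this sensitivity, and they also remove the need for exact products.
Reducing the logarithmic overhead enough for 8- and 16-bit floating-point engines, and extending the lower bounds to conversions that act on whole rows, remain open.

\end{document}
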